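\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bk}{\mathbb K}
\newcommand{\cx}{\mathcal X}
\newcommand{\cp}{\mathcal P}
\newcommand{\ce}{\mathcal E}
\newcommand{\ca}{\mathcal A}
\newcommand{\cw}{\mathcal W}
\newcommand{\cg}{\mathcal G}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Higher-order Rates for Model-free Subsampling of Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Model-free subsampling seeks a small unweighted subset that can replace a large data set, whatever model is fitted later. The generalized empirical $F$-discrepancy (GEFD) measures the quality of such a subset after each variable has been replaced by its ranks. We determine the minimum GEFD, up to a power of $\log N$, for kernels of any mixed smoothness $\alpha\ge1$. Consider $N$ i.i.d.\ observations in a fixed dimension $s\ge2$, with continuous marginals and a copula density bounded above and away from zero. For every subsample size $n\le N/2$, the expected minimum has order $n^{-\alpha}+n^{-1}N^{-q}$, where $q=1$ if $n$ is odd and $N$ is even, and $q=2$ otherwise. The first term is the rate of the best freely placed designs. The second is an arithmetic effect of the ranks. One randomized method attains this rate for all $\alpha$ up to a prescribed order. For large $N$ and with high probability over the data, its mean squared error for every variable, smooth or not, is at most $1+o(1)$ times that of uniform random sampling. The method is explicit, but we do not know how to run it in polynomial time.

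\section{Introduction}

When a data set is too large to analyze repeatedly, the most convenient substitute is an unweighted subset, because any statistical procedure accepts it without modification. Model-based methods such as \cite{WYS} tune the subset to one working model. Zhang, Zhou, Zhou and Zhang \cite{ZZZZ} proposed instead to make the subset represent the data in the way that a uniform design represents the cube. They introduced the generalized empirical $F$-discrepancy (GEFD) as the criterion, and selected observations close to a transformed uniform design.

Their theory links the GEFD to the discrepancy of designs when the empirical distribution function is the product of its marginals. This never happens for multivariate data without ties, and it gives no rate for the selected subset. So the question behind their proposal remains: \emph{can a subset of the observed data be as accurate as a design?}

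Designs set a demanding standard. For functions with $\alpha$ square integrable derivatives in each variable, higher-order digital nets with $n$ points have worst-case error $n^{-\alpha}$, and their scrambled versions have root mean squared error $n^{-\alpha-1/2}$, up to logarithms \cite{Owen,Dick08,Dick11}. Neither exponent depends on the dimension. These constructions place every point by an algebraic rule, whereas a subsample can neither move its points nor weight them.

General guarantees for unweighted subsets are of order $1/n$, up to logarithms. This is the rate given by the transference principle \cite{ABN}, and by kernel thinning for smooth kernels \cite{DM}. For worst-case data the exponent cannot be improved \cite{PT}; see \cite{Ull} for recent work on the logarithmic factors. For uniform samples, Bansal and Jiang \cite{BJ} and Ezeunala et al.\ \cite{EJJ} obtain root mean squared error $1/n$, up to logarithms, under mixed smoothness $1/2$. The Gram--Schmidt walk design \cite{HSSZ} combines balance at the scale $1/n$ with robustness. Faster rates are available from random points if weights are allowed \cite{HOL,NSU}. The determinantal subsamples of Tran et al.\ \cite{TGBG} have root mean squared error $n^{-1/2-a/s}$ for H\"older exponent $a\le1$ in dimension $s$, when the data set is large enough. We know of no earlier result that gives the dimension-free higher-order rates of designs for unweighted subsets of a given sample.

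This paper answers the question for $N$ i.i.d.\ observations in a fixed dimension $s\ge2$, with continuous marginals and a copula density bounded above and away from zero. The density need not be known or continuous. For every $n\le N/2$ and every kernel of mixed smoothness $\alpha\ge1$, the expected minimum GEFD is, up to a power of $\log N$,
\begin{equation}\label{rate}
\frac1{n^{\alpha}}+\frac1{nN^{q}},\qquad
q=\begin{cases}1,& n\text{ odd and }N\text{ even},\\ 2,&\text{otherwise}.\end{cases}
\end{equation}
One randomized method attains this rate for all $\alpha$ up to a prescribed order. For a single function its error is $n^{-\alpha-1/2}+n^{-1}N^{-q}$, up to logarithms. Asymptotically it loses nothing against uniform random sampling (URS) on arbitrary variables. For data on the cube with a density bounded below, one can work without ranks, and then the term $n^{-1}N^{-q}$ disappears.

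The proof studies a Fourier integral over all ways of halving a point set, as in \cite{KLP,HR}. Those arguments need polynomially more points than constraints. Many constraints can be handled when all entries of the constraint matrix are independent Gaussians \cite{TMR}. Here neither situation occurs: as few as $2n$ points must balance about $n/(\log N)^C$ strongly dependent Fourier coefficients. Our main technical result, Lemma~\ref{lem:local}, controls the integral in this regime.

Section~\ref{sec:gefd} introduces kernels of higher order. Section~\ref{sec:min} gives the order of the minimum GEFD. Section~\ref{sec:alg} presents the subsampling method, and Section~\ref{sec:model} applies it to model fitting. Section~\ref{sec:end} concludes. The proofs are collected in Appendices A and B.

\section{Generalized Empirical $F$-Discrepancy of Higher Order}\label{sec:gefd}

Let $\cx=\{x_1,\dots,x_N\}\subset\R^s$ and $C^s=[0,1]^s$. A subsample $\cp$ is a set of $n$ distinct indices from $\{1,\dots,N\}$. The map $T_\cx:\R^s\to C^s$ applies to each coordinate its marginal empirical distribution function. If there are no ties, then $T_\cx(x_i)=z_i/N$, where $z_i\in\{1,\dots,N\}^s$ is the vector of ranks of $x_i$. For a function $f$ on $C^s$, put
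\begin{equation}\label{err}
e_\cp(f)=\frac1n\sum_{i\in\cp}f(T_\cx(x_i))-\frac1N\sum_{i=1}^Nf(T_\cx(x_i)).
\end{equation}
Let $\bk$ be a reproducing kernel on $C^s$, with Hilbert norm $\|\cdot\|_\bk$. By the reproducing property, the GEFD of \cite{ZZZZ} equals
\begin{equation}\label{gefd}
D(\cp;\cx,\bk)=\sup_{\|f\|_\bk\le1}|e_\cp(f)|.
\end{equation}

We describe smoothness through Fourier series of period $2$, so that functions on $C^s$ need not be periodic. For a real function $g(u)=\sum_{k\in\Z^s}\hat g(k)e^{\mathrm i\pi k\cdot u}$, let
\[
\|g\|_\alpha^2=\sum_{k\in\Z^s}\rho(k)^{2\alpha}|\hat g(k)|^2,\qquad \rho(k)=\prod_{j=1}^s\max(1,|k_j|).
\]
For $f$ on $C^s$, let $\|f\|_\alpha$ be the smallest norm of such an extension, and let $\cw^\alpha$ be the space on which it is finite. For integer $\alpha$ this is the usual Sobolev space of functions whose mixed derivatives of order at most $\alpha$ in each variable are square integrable.

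\begin{defi}
A kernel $\bk$ has \emph{order} $\alpha\ge1$ if its Hilbert space is $\cw^\alpha$, with an equivalent norm.
\end{defi}

The kernel of the centered $\ell_2$-discrepancy \cite{Hick} has order $1$. For any integer $\alpha\ge1$, a standard kernel of order $\alpha$ is given in terms of Bernoulli polynomials by
\[
\bk(u,v)=\prod_{j=1}^s\Big[\sum_{l=0}^{\alpha}\frac{B_l(u_j)B_l(v_j)}{(l!)^2}+(-1)^{\alpha+1}\frac{B_{2\alpha}(|u_j-v_j|)}{(2\alpha)!}\Big].
\]
Our results on the GEFD use the following condition, in which $\kappa\in(0,1]$ is fixed.

\medskip
\noindent{\bf Condition (R).} The observations are i.i.d.\ with continuous marginals, and their copula has a density with values in $[\kappa,1/\kappa]$.

\section{The Minimum GEFD}\label{sec:min}

\begin{theorem}\label{thm:min}
Let $s\ge2$, let $\bk$ have order $\alpha\ge1$, and assume {\rm(R)}. For all $1\le n\le N/2$, with $q$ as in \eqref{rate},
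\[
c\Big(\frac1{n^{\alpha}}+\frac1{nN^q}\Big)\le \E\min_{|\cp|=n}D(\cp;\cx,\bk)\le C(\log N)^{B}\Big(\frac1{n^{\alpha}}+\frac1{nN^q}\Big).
\]
Here $c,C>0$ depend only on $s,\kappa,\bk$, and $B$ depends only on $s,\alpha$.
\end{theorem}

Up to logarithms, a subsample therefore attains the design rate $n^{-\alpha}$ exactly when $N^q\ge n^{\alpha-1}$. This threshold does not involve the dimension. For $\alpha\le q+1$ it is already met at $N=2n$.

The lower bound comes from three separate obstructions.

\begin{prop}\label{prop:lower}
Assume {\rm(R)}, $\alpha\ge1$ and $1\le n\le N/2$. There is $c=c(s,\alpha,\kappa)>0$ with the following properties, the first two holding almost surely.
\begin{itemize}
\item[(a)] Every $\cp$ satisfies $\sup_{\|f\|_\alpha\le1}|e_\cp(f)|\ge cn^{-\alpha}$. Given the data and any distribution of $\cp$, some $f$ with $\|f\|_\alpha\le1$ has root mean squared error at least $cn^{-\alpha-1/2}$.
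\item[(b)] If $n$ is odd and $N$ is even, then $f(u)=u_1$ has $|e_\cp(f)|\ge1/(2nN)$ for every $\cp$.
\item[(c)] If $s\ge2$, then $f(u)=u_1u_2$ has $\E\min_\cp|e_\cp(f)|\ge c/(nN^2)$.
\end{itemize}
\end{prop}

Part (a) reflects the limited resolution of $n$ points. Parts (b) and (c) hold because sums of ranks, and of products of ranks, are integers. The substance of Theorem~\ref{thm:min} is that there is no larger obstruction.

\begin{remark}
Some condition on the dependence is necessary. Cut $C^2$ into a $4\times4$ array of squares, and suppose that the squares in positions $(1,2),(2,4),(3,1),(4,3)$ each contain $N/4$ transformed observations. A fixed smooth function equals $1$ on the first square and $0$ on the other three. For odd $n$ its error is at least $1/(4n)$, so the GEFD is at least $c/n$ for kernels of every order.
\end{remark}

\section{Subsampling by Balanced Halving}\label{sec:alg}

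The method takes as input an integer $r\ge3$, which is the highest order to be exploited, points $z_1,\dots,z_N$ of a grid $\Omega=\{1,\dots,Q\}^s$, and $q\in\{1,2\}$. Put $p=n/N$ and $L=\log N$. Let
\[
a(z)=1\quad\text{if }q=1,\qquad a(z)=(1,z)\in\Z^{s+1}\quad\text{if }q=2,
\]
and let $d$ be the length of $a(z)$. We require
\begin{equation}\label{integral}
p\sum_{i=1}^Na(z_i)\in\Z^d .
\end{equation}
For the GEFD we use the ranks, with $Q=N$ and $q$ as in \eqref{rate}. Then \eqref{integral} holds, because $n(N+1)/2$ is an integer when $q=2$.

Define
\begin{equation}\label{sigma}
\beta=\min\Big\{r,\ \frac12+\frac{q\log Q}{\log n}\Big\},\qquad \theta=L^{-r(s+6)},\qquad
\sigma_k^2=\frac{\theta^2}{n}\Big[\Big(\frac n{\rho(k)}\Big)^{2}+\Big(\frac n{\rho(k)}\Big)^{2\beta}\Big],
\end{equation}
and $G(z)=\sum_{k\in\Z^s}\sigma_k^2\cos(\pi k\cdot z/Q)$. Let $W=(\zeta_1,\dots,\zeta_M)$ be a list of grid points, with repetitions allowed. Its \emph{halving law} is the distribution on $\xi\in\{-1,1\}^M$ proportional to
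\begin{equation}\label{law}
\mathbf 1\Big\{\sum_i\xi_ia(\zeta_i)=0\Big\}\exp\Big(-\frac12\sum_{i,i'}\xi_i\xi_{i'}G(\zeta_i-\zeta_{i'})\Big).
\end{equation}
It exists if the constraint has a solution, and it is invariant under $\xi\mapsto-\xi$.

We start from weights close to $p$ and remove their binary digits one at a time, following Lov\'asz, Spencer and Vesztergombi \cite{LSV}. Some points whose current digit is zero also take part, in two copies, so that each step has enough freedom. Write $I_1=\{1,\dots,\lfloor N/2\rfloor\}$, and let $I_2$ contain the remaining indices.

\begin{algo}[Balanced halving]\label{alg}
If $n<L^{s+6}$, or if a step below cannot be carried out, return a URS subsample.
\begin{enumerate}
\item Choose an integer $b$ with $2^b\ge8N$ and a vector $w\in2^{-b}\Z^N$ such that
\[
|w_i-p|\le N^{-r-2},\qquad w_i\le\tfrac12,\qquad \sum_iw_ia(z_i)=p\sum_ia(z_i).
\]
\item For $j=b,b-1,\dots,1$, do the following.
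\begin{itemize}
\item Set $\nu_i=1$ if $2^jw_i$ is odd. Set $\nu_i=2$ if $2^jw_i$ is even and positive, $i\in I_2$ and $j\ge2$. Otherwise set $\nu_i=0$.
\item Form the list $W$ with $\nu_i$ copies of each $z_i$, and draw signs from its halving law.
\item Add to each $w_i$ the sum of the signs of its copies, multiplied by $2^{-j}$.
\end{itemize}
\item Return $\cp=\{i:w_i=1\}$.
\end{enumerate}
\end{algo}

Let $\E_\cp$ denote expectation over the algorithm, with the data fixed. For $y\in\R^N$, let $\bar y$ and $\bar y_\cp$ be its means over the data and over $\cp$. The variance of $\bar y_\cp$ under URS without replacement is
\[
V_{\rm URS}(y)=\frac{1-p}{n(N-1)}\sum_{i=1}^N(y_i-\bar y)^2 .
\]

\begin{theorem}\label{thm:alg}
Fix $s\ge1$, an integer $r\ge3$ and $\eta\in(0,1]$, and put $B=r(s+6)+s/2$. Assume {\rm(R)}, $N\ge N_0$ and $1\le n\le N/2$. With probability at least $1-e^{-c\log^2N}$ over the data, Algorithm~\ref{alg} applied to the ranks returns $n$ distinct indices and satisfies all of the following.
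\begin{itemize}
\item[(i)] For every $y\in\R^N$, \ $\E_\cp(\bar y_\cp-\bar y)^2\le(1+\eta)V_{\rm URS}(y)$.
\item[(ii)] For every $\alpha\in[1,r]$ and $f\in\cw^\alpha$,
\[
\big(\E_\cp\,e_\cp(f)^2\big)^{1/2}\le CL^B\big(n^{-\alpha-1/2}+n^{-1}N^{-q}\big)\|f\|_\alpha .
\]
\item[(iii)] For every $\alpha\in[1,r]$,
\[
\Big(\E_\cp\sup_{\|f\|_\alpha\le1}e_\cp(f)^2\Big)^{1/2}\le CL^B\big(n^{-\alpha}+n^{-1}N^{-q}\big).
\]
\end{itemize}
The constants $c,C,N_0$ depend only on $s,r,\kappa,\eta$.
\end{theorem}

By \eqref{gefd}, part (iii) bounds the GEFD for every kernel of order at most $r$, although the algorithm is told neither the kernel nor the distribution. Part (i) protects variables that are rough or were not observed at the time of selection, such as noise in a response.

The proof has the following structure. The normalizing constant of \eqref{law} is a Gaussian integral of $\prod_i\cos\varphi(\zeta_i)$ over functions $\varphi$. The integrand is positive where $\varphi$ is uniformly small. The difficulty comes from functions that are close to $\pi\Z$ except on a small set, since they are penalized only slightly. We first show that there are few such functions (Lemma~\ref{lem:cover}). We then divide the domain of integration into cells with short descriptions, and compare each cell directly with the positive region (Lemma~\ref{lem:local}). The volume of that region never has to be estimated, which is what permits a nearly linear number of constraints.

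\section{Model Fitting on the Original Scale}\label{sec:model}

The term $n^{-1}N^{-q}$ is caused by the ranks. It can be removed under the following condition.

\medskip
\noindent{\bf Condition (O).} The observations are i.i.d.\ on $C^s$ with a density that is at least $\kappa$.

\begin{theorem}\label{thm:raw}
Assume {\rm(O)} in place of {\rm(R)}, and replace $T_\cx$ in \eqref{err} by the identity. Run Algorithm~\ref{alg} with $Q=N^{2r+1}$, $q=1$ and $z_i=\lceil Qx_i\rceil$, taken coordinatewise. Then Theorem~\ref{thm:alg} holds with the terms $n^{-1}N^{-q}$ deleted.
\end{theorem}

Consider now a loss $\ell(\vartheta,x)$ that is convex and twice continuously differentiable in a parameter $\vartheta$ of fixed dimension. Let $\hat\vartheta_\cx$ and $\hat\vartheta_\cp$ minimize its unweighted averages over $\cx$ and $\cp$. A response may be one of the coordinates of $x$, or a smooth function of $x$ as in a computer experiment. The model need not be correctly specified.

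\begin{coro}\label{cor}
In the setting of Theorem~\ref{thm:raw}, let $N\to\infty$ and $n/L^B\to\infty$. Suppose there is a constant $A$ such that, with probability tending to one, $\hat\vartheta_\cx$ exists and the following hold on the ball $|\vartheta-\hat\vartheta_\cx|\le1/A$. The Hessian of the full-data average loss has eigenvalues at least $1/A$, and all first and second $\vartheta$-derivatives of $\ell(\vartheta,\cdot)$ have $\|\cdot\|_r\le A$. Then
\[
|\hat\vartheta_\cp-\hat\vartheta_\cx|=O_P\big(L^Bn^{-r-1/2}\big).
\]
In particular, the difference is $o_P(N^{-1/2})$ when $n\ge N^{1/(2r+1)}L^B$.
\end{coro}

Thus one subsample of size $N^{1/(2r+1)+o(1)}$, chosen before the model, reproduces to first order the full-data fit of any fixed model that meets these conditions. A guarantee of order $1/n$ would require $n\gg N^{1/2}$.

\section{Conclusion}\label{sec:end}

For random data with a density bounded below on the cube, an unweighted subsample can attain the higher-order rates of designs, up to logarithms. On the rank scale, under (R), the same holds down to an arithmetic floor, whose order for $s\ge2$ is decided by the parities of $n$ and $N$.

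These results concern attainable accuracy. We have no efficient way to draw from \eqref{law}, and our powers of $\log N$ are too large to be informative at practical sample sizes. It remains open whether a polynomial-time method attains the same exponents. Copulas whose densities vanish or are unbounded, such as correlated Gaussian copulas, are also not covered.

\section*{Appendix A: Upper Bounds}

Constants $c,C>0$ may change from line to line and depend only on $s,r,\kappa,\eta$. We take $N$ large in terms of these parameters. Let $\mu$ be the uniform probability measure on $\Omega$. In Sections A.2--A.5 we assume
\[
L^{s+6}\le n\le N/2,\qquad N\le Q\le N^{2r+1},
\]
and we put $K=L^3$. Then $q+\frac12\le\beta\le r$ and $n^{\beta-1/2}=\min(n^{r-1/2},Q^q)$.

\subsection*{A.1 Counts of data points}

\begin{lemma}\label{lem:count}
In the setting of Theorem~\ref{thm:alg} or~\ref{thm:raw}, there is $c_1=c_1(s,\kappa)>0$ such that, for every fixed $A\subset\Omega$ and $I\in\{I_1,I_2\}$,
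\[
\Pr\big(\#\{i\in I:z_i\in A\}<c_1N\mu(A)\big)\le(s+1)e^{-c_1N\mu(A)}.
\]
\end{lemma}

\begin{proof}
Suppose that successive events $E_i$ have conditional probabilities $p_i$. Then $\exp\sum_i(p_i/2-\mathbf 1_{E_i})$ is a supermartingale, so for $\Pi>0$,
\begin{equation}\label{super}
\Pr\Big(\sum_i\mathbf 1_{E_i}\le\Pi/4,\ \sum_ip_i\ge\Pi\Big)\le e^{-\Pi/4}.
\end{equation}
Under (O), the events $\{z_i\in A\}$ have $p_i\ge\kappa\mu(A)$, which proves the claim.

Under (R), we may assume that the marginals are uniform. Exchanging one coordinate between two observations preserves Lebesgue measure and changes the joint density by a factor at most $\kappa^{-4}$. Hence
\begin{equation}\label{swap}
\text{a swap within a column changes the probability of a rank matrix by a factor at most }\kappa^{-4}.
\end{equation}
Condition on some rows of the rank matrix. Call $z\in\Omega$ available if none of its coordinates has been used in the corresponding column. For two available points, at most $s$ swaps of values give a bijection between the completions having one or the other as the next row. Therefore
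\begin{equation}\label{avail}
\text{each available point is the next row with conditional probability at least }\kappa^{4s}N^{-s}.
\end{equation}
Reveal $m=\lfloor N/(8s)\rfloor$ rows with indices in $I$. For a value $v$, let $a_j(v)\in[0,1]$ be $N$ times the measure of the part of $A$ whose $j$th coordinate is $v$. Let $Z_j$ be the sum of $a_j$ over the revealed entries of column $j$. The part of $A$ that becomes unavailable has measure at most $\sum_jZ_j/N$.

Each column is a uniform permutation, so $\E Z_j\le N\mu(A)/(8s)$. Exponential moments under sampling without replacement are at most those under sampling with replacement \cite[Theorem 4]{Hoef}. Thus $\E e^{Z_j}\le e^{2\E Z_j}$, and
\[
\Pr\big(Z_j>N\mu(A)/(2s)\big)\le e^{-N\mu(A)/(4s)}.
\]
Outside these $s$ events, half of $A$ stays available throughout. Now apply \eqref{avail} and \eqref{super} with $\Pi=m\kappa^{4s}\mu(A)/2$.
\end{proof}

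\subsection*{A.2 The function space}

Let $H$ be the real Hilbert space of $2$-periodic functions with norm $\|g\|_H^2=\sum_k|\hat g(k)|^2/\sigma_k^2$. Translations preserve this norm. For $z\in\Z^s$ write $g[z]=g(z/Q)=\langle g,\psi_z\rangle$, so that $\langle\psi_z,\psi_{z'}\rangle=G(z-z')$. By \eqref{sigma},
\begin{equation}\label{compare}
\|\psi_z\|_H\le Cn^r,\qquad \|g\|_H\le\theta^{-1}n^{1/2-\min(\alpha,\beta)}\|g\|_\alpha\quad(\alpha\ge1).
\end{equation}
The elementary count $\#\{k:\rho(k)\le J\}\le CJ\log^{s-1}(2J)$ gives, for $1\le J\le N$ and $\gamma\ge1$,
\begin{equation}\label{cross}
\sum_{\rho(k)>J}\rho(k)^{-2\gamma}\le CJ^{1-2\gamma}L^{s-1},\qquad\sum_{\rho(k)\le J}\rho(k)^{-1}\le CL^s .
\end{equation}

A \emph{phase} is a pair $\varphi=(t,g)\in\R^d\times H$, with values $\varphi(z)=t\cdot a(z)+g[z]$. For a real number $y$, let $|y|_\pi$ be its distance to $\pi\Z$. A \emph{difference} $\Delta$ is a product of $q$ forward differences in coordinate directions, not necessarily distinct, evaluated at a place where all the points involved lie in $\Omega$. Differences vanish on $t\cdot a$. Conversely, an integer-valued function on $\Omega$ on which all differences vanish equals $t\cdot a$ for some $t\in\Z^d$.

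We use the perceptron argument of Novikoff \cite{Nov} in the following form. Let $\Psi=-\Psi$ be a finite ordered set of vectors of norm at most $\omega$ in a Hilbert space, and let $\delta>0$. For a sequence $\psi^1,\dots,\psi^l$ in $\Psi$, put $g_j=\delta\omega^{-2}(\psi^1+\dots+\psi^j)$. Say that $g$ \emph{obeys} the sequence if $\langle g-g_{j-1},\psi^j\rangle>\delta$ for all $j\le l$. The \emph{record} of $g$ is formed by repeatedly appending the first element of $\Psi$ for which $g$ still obeys the sequence, until there is none.

\begin{lemma}\label{lem:perc}
The vectors that obey a sequence of length $l$ form a convex set and satisfy $\|g\|^2\ge l\delta^2/\omega^2$. If $g$ and $g'$ have the same record, then $|\langle g-g',\psi\rangle|\le2\delta$ for all $\psi\in\Psi$.
\end{lemma}

\begin{proof}
The conditions are linear, and they imply $\|g-g_j\|^2\le\|g-g_{j-1}\|^2-\delta^2/\omega^2$. When a record ends at length $l$, we have $|\langle g-g_l,\psi\rangle|\le\delta$ for all $\psi\in\Psi$.
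\end{proof}

\begin{lemma}\label{lem:H}
\begin{itemize}
\item[(a)] Every difference satisfies $|\Delta g|^2\le\|g\|_H^2/K$.
\item[(b)] If $\lambda^2\ge n$, the ball $\|g\|_H\le\lambda$ can be partitioned into at most $\exp(\lambda^2/L^5)$ sets of diameter at most $1$ in the seminorm $\max_{z\in\Z^s}|g[z]|$.
\item[(c)] Let $h=\lfloor Q/(4r)\rfloor$ and $\Omega^*=\{1-h,\dots,Q+h\}^s$. There is a linear operator $\mathcal R$ on $H$, of norm at most $C$, such that for every phase $\varphi=(t,g)$ the phase $\tilde\varphi=(t,\mathcal Rg)$ agrees with $\varphi$ on $\Omega$ and satisfies
\[
\sum_{z\in\Omega^*}|\tilde\varphi(z)|_\pi^2\le C\sum_{z\in\Omega}|\varphi(z)|_\pi^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The squared norm of $\Delta$ is at most $C\sum_k\sigma_k^2\min(1,|k|_\infty/Q)^{2q}$. Splitting according to the largest coordinate of $k$ gives
\begin{equation}\label{diffsum}
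\sum_k\frac{\min(1,|k|_\infty/Q)^{2q}}{\rho(k)^{2\gamma}}\le C\sum_{l\ge1}\frac{\min(1,l/Q)^{2q}}{l^{2\gamma}}\le
\begin{cases}C/Q,&\gamma=1,\\ CLQ^{-2q},&\gamma\ge q+\frac12.\end{cases}
\end{equation}
So the squared norm is at most $C\theta^2(n/Q+Ln^{2\beta-1}Q^{-2q})\le C\theta^2L\le1/K$.

(b) Split the Fourier series at $\rho(k)=J$, where $J=n/L^{s+6}\ge1$. The low parts lie in a space of dimension at most $Cn/L^7$, and their supremum is at most $C\lambda n^r$. By the usual volume bound, they can be divided into sets of diameter $1/2$ whose number has logarithm at most
\[
CnL^{-7}\log(C\lambda n^r)\le C\lambda^2/L^6 .
\]
On the high parts, evaluation at a point has squared norm
\[
\sum_{\rho(k)>J}\sigma_k^2\le C\theta^2L^{s-1}(n/J)^{2r-1}=CL^{-7},
\]
by \eqref{cross}. By periodicity there are only $(2Q)^s$ such evaluations. Apply Lemma~\ref{lem:perc} to them and their negatives, with $\delta=1/4$. The records have length at most $C\lambda^2/L^7$, so they divide the high parts into at most $\exp(C\lambda^2/L^6)$ sets of diameter $1/2$. Combine the two partitions.

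(c) We use a reflection of Hestenes type \cite{Hes} with integer coefficients. Translate each coordinate by $1/(2Q)$, so that the grid consists of the odd multiples of $1/(2Q)$ in $[0,1]$. Put $b_j=(-1)^{j-1}\binom rj$. An $r$th difference annihilates polynomials of degree less than $r$, so
\begin{equation}\label{moments}
\sum_{j=1}^rb_j(1-2j)^l=1,\qquad 0\le l<r.
\end{equation}
In one variable, keep $g$ on $[0,1]$. For $0<u\le1/(2r)$, redefine it at $-u$ and at $1+u$ as
\[
\sum_{j=1}^rb_j\,g\big((2j-1)u\big)\qquad\text{and}\qquad\sum_{j=1}^rb_j\,g\big(1-(2j-1)u\big),
\]
respectively. Multiply by a fixed smooth cutoff that equals $1$ on $[-\frac1{4r},1+\frac1{4r}]$ and is supported in $(-\frac1{2r},1+\frac1{2r})$. Then extend with period $2$.

By \eqref{moments}, the derivatives of order less than $r$ match at $0$ and $1$. So this operator is bounded for $\|\cdot\|_0$ and $\|\cdot\|_r$. By interpolation of weighted $\ell_2$ spaces \cite[Theorem 5.4.1]{BL}, it is bounded for $\|\cdot\|_\gamma$, uniformly in $\gamma\in[0,r]$. Its $s$-fold tensor power $\mathcal R$ has the same property, since the multivariate norms are Hilbert tensor norms. It is bounded on $H$ because
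\[
\|g\|_H^2=\theta^{-2}\min_{g=g_1+g_2}\big(n^{-1}\|g_1\|_1^2+n^{1-2\beta}\|g_2\|_\beta^2\big).
\]

Odd dilations map grid points to grid points. Hence $\mathcal Rg[z]=\sum_{z'\in\Omega}m(z,z')g[z']$ for $z\in\Omega^*$, where $m$ is an integer matrix with bounded absolute row and column sums. By \eqref{moments}, this matrix reproduces affine functions. So $\tilde\varphi(z)=\sum_{z'}m(z,z')\varphi(z')$, and integrality gives $|\tilde\varphi(z)|_\pi\le\sum_{z'}|m(z,z')|\,|\varphi(z')|_\pi$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection*{A.3 Phases of low energy}

For phases $\varphi=(t,g)$ and $\varphi'$, define
\[
\ce(\varphi)=n\int_\Omega|\varphi|_\pi^2\,d\mu+\|g\|_H^2,\qquad \dist(\varphi,\varphi')=\max_{z\in\Omega}|\varphi(z)-\varphi'(z)|_\pi .
\]
A family is $\delta$-separated if its pairwise distances exceed $\delta$. The next proof stores many phases of low energy in a few random superpositions, an idea borrowed from the CountSketch data structure \cite{CCF}.

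\begin{lemma}\label{lem:cover}
Let $R\ge1$ and $1/n\le\delta\le1$. Every $\delta$-separated family $\mathcal F\subset\{\ce\le R\}$ satisfies
\[
\log|\mathcal F|\le CR/(\delta^2L^4).
\]
\end{lemma}

\begin{proof}
The family is finite by compactness of $(\R/\pi\Z)^\Omega$. Put $m=\lceil c_0\delta^2n/R\rceil\le n$, where $c_0$ is a small constant. Take independent uniform signs $\varepsilon_l$ and independent uniform shifts $v_l\in\{0,\dots,h\}^s$, for $l\le m$. To a tuple $(\varphi_1,\dots,\varphi_m)\in\mathcal F^m$ associate the phase
\[
S(z)=\sum_{l=1}^m\varepsilon_l\tilde\varphi_l(z-v_l).
\]
Its $H$-component $g_S$ has $\E\|g_S\|_H^2\le CmR$. Let $\lambda^2=C_1mR/\delta^2$, with the constant $C_1$ so large that $\lambda^2\ge n$ and $\Pr(\|g_S\|_H>\lambda\delta/4)\le1/8$.

For $j\le m$ and $z\in\Omega$,
\[
S(z+v_j)-\varepsilon_j\varphi_j(z)=\sum_{l\ne j}\varepsilon_l\tilde\varphi_l(z+v_j-v_l).
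\]
Given $v_j$, each argument on the right is uniform on at least $(Q/4r)^s$ points of $\Omega^*$. Reduce each value $\tilde\varphi_l(\cdot)$ to $[-\pi/2,\pi/2]$ modulo $\pi$, and use the independent signs and Lemma~\ref{lem:H}(c). This gives
\[
\E|S(z+v_j)-\varepsilon_j\varphi_j(z)|_\pi^2\le C(m-1)R/n\le Cc_0\delta^2 .
\]
Call $S$ \emph{good for} $(j,z)$ if $\|g_S\|_H\le\lambda\delta/4$ and $|S(z+v_j)-\varepsilon_j\varphi_j(z)|_\pi\le\delta/4$. For small $c_0$ this has probability at least $3/4$.

Repeat the construction independently $T=\lceil CL\rceil$ times. Call the tuple \emph{readable} if, for every $(j,z)$, more than half of the repetitions are good. By Hoeffding's inequality and a union bound over at most $nQ^s$ pairs, each tuple is readable with probability at least $1/2$. Fix signs and shifts for which at least half of all tuples are readable.

Partition the phases with $\|g\|_H\le\lambda\delta/4$ into classes within which the values on $\Omega^*$ differ by at most $\delta/2$ modulo $\pi$. For this, use Lemma~\ref{lem:H}(b), scaled by $\delta/4$, for $g$, and $(CQ/\delta)^d$ boxes for $t$ modulo $\pi\Z^d$. Add one class for all other phases. Since $\lambda^2/L^5\ge L^2$, there are at most $\exp(2\lambda^2/L^5)$ classes.

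Suppose that two readable tuples give the same class in every repetition. For each $(j,z)$ some repetition is good for both, so $|\varphi_j(z)-\varphi_j'(z)|_\pi\le\delta$. By separation, the tuples are equal. Hence $|\mathcal F|^m\le2\exp(2T\lambda^2/L^5)\le\exp(3T\lambda^2/L^5)$, which is the claim.
\end{proof}

For $R=K$ and a fixed $\delta$, the bound is less than $\log2$ when $N$ is large. Therefore
\begin{equation}\label{gap}
\ce(\varphi)\le K\quad\Longrightarrow\quad\dist(\varphi,0)\le\delta .
\end{equation}

We next pass from $\mu$ to a list of points, using level sets in the manner of \cite{BLM}. For $W=(\zeta_1,\dots,\zeta_M)$, put
\[
\ce_W(\varphi)=\sum_{i=1}^M|\varphi(\zeta_i)|_\pi^2+\|g\|_H^2,\qquad W(A)=\#\{i:\zeta_i\in A\}.
\]

\begin{lemma}\label{lem:test}
There is a family $\ca$ of subsets of $\Omega$, not depending on the data, with the following properties.
\begin{itemize}
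\item[(a)] For each fixed $c'>0$ there is $c''>0$ such that $\sum_{A\in\ca}e^{-c'n\mu(A)}\le e^{-c''L^2}$ for large $N$.
\item[(b)] Call $W$ \emph{rich} if $W(A)\ge c_1n\mu(A)/8$ for all $A\in\ca$. If $W$ is rich and $\ce(\varphi)>K$, then $\ce_W(\varphi)\ge c\,\ce(\varphi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R$ range over the numbers $2K,4K,8K,\dots$ not exceeding $10n$. Let $\delta$ range over the powers of two in $[n^{-1/2},1]$, of which there are at most $L$. For each pair choose a maximal $(\delta/4)$-separated subset of $\{\ce\le R\}$. For each of its members $\varphi'$, put the set $A=\{z\in\Omega:|\varphi'(z)|_\pi>3\delta/4\}$ into $\ca$ if $n\delta^2\mu(A)\ge R/(100L)$. By Lemma~\ref{lem:cover}, the sum in (a) is at most
\[
\sum_{R,\delta}\exp\Big(\frac{CR}{\delta^2L^4}-\frac{c'R}{100\,\delta^2L}\Big).
\]
There are $O(L^2)$ terms and $R\ge L^3$, so (a) follows.

For (b), choose $R\in\{2K,4K,\dots\}$ with $R/2<\ce(\varphi)\le R$. We may assume $\|g\|_H^2\le R/4$. Then $n\int|\varphi|_\pi^2\,d\mu\ge R/4$, and in particular $R\le10n$. For each $\delta$, take a member of the separated set within distance $\delta/4$ of $\varphi$, and let $A_\delta$ be its level set. Then
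\[
\{|\varphi|_\pi>\delta\}\subset A_\delta\subset\{|\varphi|_\pi>\delta/2\}.
\]
For $0\le y\le\pi/2$ we have
\[
y^2\le\frac4n+4\sum_\delta\delta^2\mathbf 1\{y>\delta\},\qquad \sum_\delta\delta^2\mathbf 1\{y>\delta/2\}\le6y^2 .
\]
The first inequality gives $\sum_\delta n\delta^2\mu(A_\delta)\ge R/20$. The sets $A_\delta$ outside $\ca$ contribute at most $R/100$ to this sum. The second inequality and richness now give
\[
6\sum_i|\varphi(\zeta_i)|_\pi^2\ge\sum_\delta\delta^2W(A_\delta)\ge c_1R/200 .\qedhere
\]
\end{proof}

\subsection*{A.4 One halving step}

Let $H_0$ be the finite-dimensional span of $\{\psi_z:z\in\Omega\}$, and let $\cg=(\R^d/\pi\Z^d)\times H_0$, with Lebesgue measure. Fix $\tau\in(0,1/4]$, to be chosen in terms of $\eta$, and put
\[
U=\{\varphi\in\R^d\times H_0:\ |\varphi(z)|\le\tau\text{ for all }z\in\Omega\}.
\]
This set has nonempty interior and projects injectively to $\cg$.

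We use the Pr\'ekopa--Leindler inequality \cite{Gar}. It states that if nonnegative integrable functions on a Euclidean space satisfy $F_3((x+y)/2)^2\ge F_1(x)F_2(y)$ for all $x,y$, then $(\int F_3)^2\ge\int F_1\int F_2$. The cells in the next proof come from a weighted form of the halving algorithm of online learning \cite{Lit}.

\begin{lemma}\label{lem:local}
Let $W$ be rich, let $\lambda_i\in[1/2,1]$, and define
\[
F(\varphi)=e^{-\|g\|_H^2/2}\prod_{i=1}^M\big(1-\lambda_i\sin^2\varphi(\zeta_i)\big)^{1/2}.
\]
Then $\int_{\cg\setminus U}F\le\epsilon\int_UF$, where $\epsilon=e^{-cL^3}$.
\end{lemma}

\begin{proof}
Put $\delta=\tau/4$.

\emph{Step 1: weighted candidates.} For each integer $m\ge1$, choose a maximal $\delta$-separated subset of $\{\ce\le(m+1)K\}$. By Lemma~\ref{lem:cover} it has at most $2^m$ members. Call each of them a candidate of weight $4^{-m}$. Add the zero phase as a candidate of weight $2$. The total weight is at most $3$. Every $\varphi$ is within distance $\delta$ of a candidate of weight at least $4^{-\ce(\varphi)/K}$. If $\ce(\varphi)\le K$, then by \eqref{gap} it is within distance $\delta$ of the candidate of weight $2$.

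\emph{Step 2: cells.} Partition $\R/\pi\Z$ into $\lceil\pi/\delta\rceil$ arcs of length at most $\delta$. A \emph{query} is a pair $(z,J)$, where $z\in\Omega$ and $J$ is one of the arcs. A phase \emph{satisfies} it if its value at $z$ lies in $J$. A candidate \emph{passes} it if its value at $z$ is within $\delta$ of $J$. Fix an order on the queries.

Given $\varphi\in\cg$, build a list as follows. Find the first query satisfied by $\varphi$ that is passed by at most half of the remaining weight. Append it, and discard the candidates that do not pass it. Repeat until there is no such query.

After $l_1\ge1$ steps the remaining weight is at most $3\cdot2^{-l_1}<2$. If a phase $\varphi'$ satisfies these $l_1$ queries, then all candidates within distance $\delta$ of it remain. By Step 1,
\begin{equation}\label{cost}
\ce(\varphi')>K\qquad\text{and}\qquad\ce(\varphi')\ge\max\{1,(l_1-2)/2\}K\ge l_1K/4 .
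\end{equation}
In particular, the construction stops. Suppose that $\varphi$ and $\varphi'$ have the same final list. At each $z$, the queries that they satisfy are both passed by more than half of the remaining weight, and hence by a common candidate. So $\dist(\varphi,\varphi')\le4\delta$.

Also form the record of $g$ as in Lemma~\ref{lem:perc}. Here $\Psi$ consists of the vectors representing $\pm\Delta$ for all differences $\Delta$, and $\omega^2=1/K$, as allowed by Lemma~\ref{lem:H}(a). A \emph{cell} is the set of all $\varphi\in\cg$ with a given list and a given record. If their lengths are $l_1$ and $l_2$, the cell has \emph{length} $l=l_1+l_2$. The cells form a countable Borel partition of $\cg$, and at most $e^{ClL}$ of them have length $l$. The cell of length zero contains the zero phase.

\emph{Step 3: lifting a cell.} Fix a nonempty cell and a representative $\varphi_0\in\R^d\times H_0$ of one of its members. For any other member, write $\varphi-\varphi_0=\pi m+e$ on $\Omega$, where $m$ is integer-valued and $|e|\le4\delta$. The records agree, so every difference satisfies $\pi|\Delta m|\le2\delta+16\delta<\pi$. Thus all differences of $m$ vanish, and $m=t\cdot a$ with $t\in\Z^d$.

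The cell therefore lifts bijectively to a set $\mathcal C\subset\R^d\times H_0$ on which $\max_\Omega|\varphi-\varphi_0|\le4\delta=\tau$. For the cell of length zero, take $\varphi_0=0$; this shows that it lies in $U$.

For $\varphi,\varphi'\in\mathcal C$, put $\varphi^\pm=(\varphi\pm\varphi')/2$, with $H$-components $g^\pm$. Then $\varphi^-\in U$. At a query $(z,J)$ of the list, the values $\varphi(z)$ and $\varphi'(z)$ differ by at most $8\delta$, so they lie in the same lift of $J$ to $\R$. Hence $\varphi^+$ satisfies every query of the list. By convexity, $g^+$ obeys the record. So \eqref{cost} and Lemmas~\ref{lem:test}(b) and~\ref{lem:perc} give
\begin{equation}\label{mid}
\ce_W(\varphi^+)\ge clK .
\end{equation}

\emph{Step 4: comparison with $U$.} Let $|v|\le\tau$, $\lambda\in[1/2,1]$, $X=\sin^2u$ and $Y=\sin^2v\le1/16$. Expanding the product gives
\begin{align*}
\big(1-\lambda\sin^2(u+v)\big)\big(1-\lambda\sin^2(u-v)\big)&=(1-\lambda Y)^2-\lambda X(2-4Y-\lambda X+2\lambda Y)\\
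&\le(1-\lambda Y)^2-X/4\le(1-\lambda Y)^2e^{-X/4}.
\end{align*}
Apply this at each $\zeta_i$, with $u=\varphi^+(\zeta_i)$ and $v=\varphi^-(\zeta_i)$. Using the parallelogram law, $|\sin u|\ge\frac2\pi|u|_\pi$ and \eqref{mid}, we get
\[
F(\varphi)F(\varphi')\le F(\varphi^-)^2\exp\Big(-\|g^+\|_H^2-\frac18\sum_i\sin^2\varphi^+(\zeta_i)\Big)\le F(\varphi^-)^2e^{-2clK}.
\]
Apply the Pr\'ekopa--Leindler inequality with $F_1=F\mathbf 1_{\mathcal C}$, $F_2(\varphi)=F_1(-\varphi)$ and $F_3=e^{-clK}F\mathbf 1_U$. It gives $\int_{\mathcal C}F\le e^{-clK}\int_UF$. Summing over the cells of positive length proves the lemma, since $\sum_{l\ge1}e^{ClL-clK}\le e^{-cK/2}$.
\end{proof}

\begin{lemma}\label{lem:half}
Let $W$ be rich and suppose $\sum_ia(\zeta_i)\in2\Z^d$. Then its halving law exists, and
\begin{align}
\E\exp\Big(\sum_i\xi_iy_i\Big)&\le(1+3\epsilon)e^{|y|^2}&&\text{if }\max_i|y_i|\le\tfrac12,\label{h1}\\
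\E\Big(\sum_i\xi_iy_i\Big)^2&\le(1+\eta/10)|y|^2&&\text{for all }y\in\R^M,\label{h2}\\
\E\Big(\sum_i\xi_ig[\zeta_i]\Big)^2&\le2\|g\|_H^2&&\text{for all }g\in H.\label{h3}
\end{align}
Here $|y|$ is the Euclidean norm.
\end{lemma}

\begin{proof}
Let $P(\xi)$ be the weight \eqref{law}. Every sum $\sum_i\xi_ia(\zeta_i)$ lies in $2\Z^d$, so the indicator in \eqref{law} is the average of $\exp(\mathrm i\sum_i\xi_i\,t\cdot a(\zeta_i))$ over $t\in\R^d/\pi\Z^d$. The other factor is $\exp(-\frac12\|\sum_i\xi_i\psi_{\zeta_i}\|_H^2)$, a Gaussian characteristic function on $H_0$. Completing the square and summing over $\xi$ gives, for $g_0\in H_0$,
\[
\sum_\xi P(\xi)e^{\sum_i\xi_i(y_i+g_0[\zeta_i])}=Z\,e^{\|g_0\|_H^2/2}\int_\cg e^{-\|g\|_H^2/2-\mathrm i\langle g,g_0\rangle}\prod_i\cosh\big(y_i+\mathrm i\varphi(\zeta_i)\big)\,d\varphi ,
\]
where $Z>0$ does not depend on $y$ or $g_0$.

Let $F_0$ be the function of Lemma~\ref{lem:local} with all $\lambda_i=1$. For $y=0$ and $g_0=0$, the integrand has modulus $F_0$ and is positive on $U$. So the integral is at least $(1-\epsilon)\int_UF_0>0$, and the halving law exists.

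For real $y$ and $u$,
\[
|\cosh(y+\mathrm iu)|^2=\cosh^2y\,\Big(1-\frac{\sin^2u}{\cosh^2y}\Big)=\cos^2u+\sinh^2y .
\]
If $|y_i|\le1/2$, then Lemma~\ref{lem:local} applies with $\lambda_i=\cosh^{-2}y_i$. It bounds the integral of the modulus over $\cg$ by $1+\epsilon$ times the integral over $U$. On $U$ we use $\cos^2u+\sinh^2y\le\cos^2u\,\exp(\sinh^2y/\cos^2\tau)$. Dividing by the normalizing constant, we obtain
\begin{equation}\label{mgf}
\E\,e^{\sum_i\xi_i(y_i+g_0[\zeta_i])}\le(1+3\epsilon)\exp\Big(\frac{\|g_0\|_H^2}2+\frac{\sum_i\sinh^2y_i}{2\cos^2\tau}\Big).
\end{equation}
This implies \eqref{h1}.

A symmetric random variable $X$ has $\E X^2\le2(\E e^X-1)$. Taking $g_0=0$ and $|y|=\tau$ in \eqref{mgf} gives
\[
\E\Big(\sum_i\xi_iy_i\Big)^2\le\big(1+O(\tau^2)+O(\epsilon/\tau^2)\big)|y|^2,
\]
with absolute implied constants. Choose $\tau$ small in terms of $\eta$, and then $N$ large. By homogeneity this proves \eqref{h2}. Taking $y=0$ and $\|g_0\|_H=1$ proves \eqref{h3} on $H_0$. Orthogonal projection onto $H_0$ preserves the values on $\Omega$, so \eqref{h3} holds on $H$.
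\end{proof}

\subsection*{A.5 Iterating the halving step}

Call the data \emph{spread} if $\#\{i\in I:z_i\in A\}\ge c_1N\mu(A)$ for all $A\in\ca$ and $I\in\{I_1,I_2\}$.

\begin{lemma}\label{lem:iter}
If the data are spread and \eqref{integral} holds, then Algorithm~\ref{alg} returns $n$ distinct indices, satisfies Theorem~\ref{thm:alg}(i), and satisfies
\begin{equation}\label{core}
\E_\cp\Big(\frac1n\sum_{i\in\cp}g[z_i]-\frac1N\sum_{i=1}^Ng[z_i]\Big)^2\le\frac{C\|g\|_H^2}{n^2}\qquad(g\in H).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Initial weights.} We first show that the vectors $a(z_i)$ generate $\Z^d$. Otherwise some $t\notin\pi\Z^d$ has $t\cdot a(z_i)\in\pi\Z$ for all $i$. The full data list is rich, and $\ce_W$ for this list vanishes on the phases $(mt,0)$, $m\in\Z$. By Lemma~\ref{lem:test}(b) and \eqref{gap}, $|mt\cdot a(z)|_\pi\le1/10$ for all $m$ and all $z\in\Omega$. This forces $t\cdot a(z)\in\pi\Z$ on $\Omega$, and so $t\in\pi\Z^d$, a contradiction.

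Consequently, the equation $\sum_im_ia(z_i)=2^bp\sum_ia(z_i)$ has integer solutions $m\in\Z^N$. They form a translate of a lattice that does not depend on $b$ and has full rank in the real solution space. That space contains $2^bp(1,\dots,1)$. So some integer solution lies within a distance of this point that is bounded independently of $b$. If $p<1/2$, then $w=2^{-b}m$ meets the requirements of Step 1 for large $b$. If $p=1/2$, take $w_i=1/2$.

\emph{Invariants.} Let $w^{(j)}$ be the weights just before round $j$, and $w^{(0)}$ the final weights. By induction, $w^{(j)}\in2^{-j}\Z^N$, and $\sum_iw_i^{(j)}a(z_i)$ keeps the value in \eqref{integral}. Since $\nu_i\equiv2^jw_i^{(j)}\pmod 2$, the parity hypothesis of Lemma~\ref{lem:half} holds in every round.

The weights stay nonnegative because $\nu_i\le2^jw_i^{(j)}$. For $j\ge2$ we have $w_i^{(j)}<1/2+2^{1-j}\le1$. By parity, round $j$ then cannot take a weight above $1$, and neither can round $1$. Weights with indices in $I_1$ stay in $[0,1/2]$ until round $1$, since they move only to adjacent multiples of $2^{1-j}$. A completed run therefore ends with $w^{(0)}\in\{0,1\}^N$ and $\sum_iw_i^{(0)}=n$.

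\emph{Richness persists.} For the analysis, freeze the weights at the first round whose list is not rich, and set all $\nu_i=0$ from that round on. Fix $A\in\ca$ and $I\in\{I_1,I_2\}$. Let $Y_j$ be the sum of $w_i^{(j)}$ over $i\in I$ with $z_i\in A$. In a round $j\ge2$, every point of $I_2$ with positive weight enters the list. In round $1$ the same is true for $I_1$. So freezing at round $j$ implies $Y_j<c_1n\mu(A)/8$ for some $A$ and $I$.

Let $j_0=\lceil\log_2(8N)\rceil\le b$. For $j\ge j_0$ every weight is at least $p/2$, so $Y_j\ge c_1n\mu(A)/2$. For $0\le\lambda\le1/2$, inequality \eqref{h1} and $\nu_i\le2^jw_i^{(j)}$ give
\[
\E\big[e^{-\lambda Y_{j-1}}\mid\text{past}\big]\le(1+3\epsilon)\exp\big(-(\lambda-2^{-j}\lambda^2)Y_j\big),
\]
which also holds after freezing. Iterate this from $\lambda=1/2$. The total decrease of $\lambda$ is at most $1/4$, and $(1+3\epsilon)^{j_0}\le2$. Hence, for $1\le j<j_0$,
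\[
\E e^{-Y_j/2}\le2e^{-c_1n\mu(A)/8},\qquad \Pr\big(Y_j<c_1n\mu(A)/8\big)\le2e^{-c_1n\mu(A)/16}.
\]
By Lemma~\ref{lem:test}(a), the probability of freezing is at most $e^{-cL^2}$.

\emph{Second moments.} The frozen process is a martingale with values in $[0,1]^N$. Let $X=w^{(0)}-w^{(b)}$, and let $V_i=\sum_j4^{-j}\E\nu_i^{(j)}$, where $\nu_i^{(j)}$ is the multiplicity in round $j$. Orthogonality of the increments, with \eqref{h2} and \eqref{h3}, gives
\[
\E\langle X,y\rangle^2\le(1+\eta/10)\sum_iV_iy_i^2,\qquad \E\Big(\sum_iX_ig[z_i]\Big)^2\le\|g\|_H^2 .
\]
For the two signs of a doubled point, \eqref{h2} gives $\E(\xi+\xi')^2=4-\E(\xi-\xi')^2\ge2(1-\eta/10)$. Therefore
\[
(1-\eta/10)V_i\le\E X_i^2\le w_i^{(b)}(1-w_i^{(b)})=(1+o(1))\,p(1-p).
\]
It follows that $\E\langle X,y\rangle^2\le(1+\eta/2)p(1-p)|y|^2$.

To prove (i), assume $\bar y=0$. Then $n^2V_{\rm URS}(y)\ge p(1-p)|y|^2\ge|y|^2/(2N)$. If there is no freezing, then
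\[
n\bar y_\cp=\langle X,y\rangle+\sum_i(w_i^{(b)}-p)y_i,
\]
and the last term is at most $N^{-r-1}|y|$ in absolute value. Runs with freezing contribute at most $e^{-cL^2}N|y|^2$ to $\E_\cp(n\bar y_\cp)^2$. This proves (i). The same argument proves \eqref{core}, using $|g[z]|\le Cn^r\|g\|_H$ from \eqref{compare} for the two remainder terms.
\end{proof}

\subsection*{A.6 Proofs of the main upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $n<L^{s+6}$, the algorithm is URS. Then (i) is trivial, and (ii) and (iii) follow from $\sup|f|\le C\|f\|_\alpha$ and $n^\alpha\le L^B$.

Otherwise, Lemmas~\ref{lem:count} and~\ref{lem:test}(a) show that the data are spread with probability at least $1-e^{-cL^2}$. Lemma~\ref{lem:iter} then gives (i) and \eqref{core}. Part (ii) follows from \eqref{core}, \eqref{compare} and
\begin{equation}\label{floor}
n^{-\beta-1/2}=\max\big(n^{-r-1/2},\ n^{-1}Q^{-q}\big).
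\end{equation}

For (iii), let $E_k=e_\cp(e^{\mathrm i\pi k\cdot u})$. Apply (i) and \eqref{core} to the real and imaginary parts to get
\[
\E_\cp|E_k|^2\le C\min\Big(\frac1n,\frac1{n^2\sigma_k^2}\Big)\le\frac{C}{\theta^2n}\min\Big(1,\frac{\rho(k)}n\Big)^{2\beta}.
\]
By the Cauchy--Schwarz inequality, $\sup_{\|f\|_\alpha\le1}e_\cp(f)^2\le\sum_k\rho(k)^{-2\alpha}|E_k|^2$. Split this sum at $\rho(k)=n$. For $1\le\rho\le n$ we have $\rho^{2\beta-2\alpha}\le\rho^{-1}(1+n^{2\beta-2\alpha+1})$. So \eqref{cross} bounds the expectation of the sum by
\[
C\theta^{-2}L^s\big(n^{-2\alpha}+n^{-2\beta-1}\big).
\]
Together with \eqref{floor} and $\alpha\le r$, this is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:raw}]
Now $\beta=r$. The preceding proof applies to the points $z_i/Q$, and \eqref{floor} equals $n^{-r-1/2}$. By the Cauchy--Schwarz inequality and \eqref{diffsum},
\[
|f(x_i)-f(z_i/Q)|\le CQ^{-1/2}\|f\|_1\le Cn^{-r-1/2}\|f\|_\alpha .
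\]
So the bounds also hold for the original points.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By part (iii) of Theorem~\ref{thm:raw}, the Hessians of the two average losses differ by $o_P(1)$, uniformly on the ball. Thus, with probability tending to one, the subsample loss is $1/(2A)$-strongly convex there. The point $\hat\vartheta_\cx$ is fixed given the data, and the full-data gradient vanishes at it. By part (ii), the subsample gradient at this point has norm $\gamma=O_P(L^Bn^{-r-1/2})=o_P(1)$. At points of the ball farther than $4A\gamma$ from $\hat\vartheta_\cx$, the subsample loss exceeds its value at $\hat\vartheta_\cx$. By convexity, its global minimizer exists and lies within distance $4A\gamma$.
\end{proof}

\section*{Appendix B: Lower Bounds and the Proof of Theorem~\ref{thm:min}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) We adapt the bump function argument of Bakhvalov \cite{Bak}. Put $m=\lfloor N/(2n)\rfloor\ge N/(4n)$. Fix a smooth $\chi\ge0$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Let
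\[
f_j(u)=\chi\Big(\frac{Nu_1-1/2}{m}-(j-1)\Big),\qquad j=1,\dots,2n.
\]
These functions have disjoint supports. Each equals $1$ at no fewer than $m/3$ of the points $z_i/N$, so its full-data mean is at least $1/(12n)$. For any $\cp$, at least $n$ of them vanish on the subsample, and these have $|e_\cp(f_j)|\ge1/(12n)$.

For all signs $\varepsilon_j$ we have $\|\sum_j\varepsilon_jf_j\|_\alpha\le Cn^\alpha$. This follows by differentiation for integer $\alpha$, and then by H\"older's inequality for all $\alpha$. Choosing the signs of the errors gives a total error of at least $1/12$, which proves the first claim. With uniformly random signs, the mean squared error is at least $1/(144n)$ for every $\cp$. Averaging over $\cp$ and then fixing the signs proves the second.

(b) We have $nNe_\cp(u_1)=\sum_{i\in\cp}z_{i1}-n(N+1)/2$, which is half of an odd integer.

(c) Write $|y|_\Z$ for the distance from $y$ to $\Z$, and let $S=\sum_{i=1}^Nz_{i1}z_{i2}$. Every $\cp$ satisfies $nN^2|e_\cp(u_1u_2)|\ge|pS|_\Z$. Let $S'$ be the value of $S$ after swapping $z_{12}$ and $z_{22}$, so that $S-S'=(z_{11}-z_{21})(z_{12}-z_{22})$. The statements \eqref{swap} and \eqref{avail} hold for every $N$. By \eqref{swap},
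\[
\E|p(S-S')|_\Z\le(1+\kappa^{-4})\,\E|pS|_\Z .
\]
Let $M=\lfloor N/2\rfloor$. By \eqref{avail}, the pair $(z_{11}-z_{21},\,z_{12}-z_{22})$ takes each value in $\{1,\dots,M\}^2$ with probability at least $c/N^2$. Hence
\[
\E|pS|_\Z\ge\frac c{M^2}\sum_{j,l=1}^M|pjl|_\Z .
\]
For $1\le m\le M$ and real $y$, average the inequality $|my|_\Z\le|jy|_\Z+|(m-j)y|_\Z$ over $1\le j\le M$. This gives $|my|_\Z\le\frac3M\sum_{j=1}^M|jy|_\Z$. Using this bound twice, we get $|pm|_\Z\le\frac9{M^2}\sum_{j,l}|pjl|_\Z$. For $m=\lfloor N/(2n)\rfloor$ we have $pm\in[1/4,1/2]$. So $\E|pS|_\Z\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
The lower bound follows from Proposition~\ref{prop:lower}, because $u_1$ and $u_1u_2$ belong to $\cw^\alpha$. For the upper bound, apply Theorem~\ref{thm:alg}(iii) with $r=\max(3,\lceil\alpha\rceil)$ and $\eta=1$, and bound the minimum by the average over the algorithm. The GEFD is always at most a constant, so the exceptional data sets contribute at most $Ce^{-cL^2}\le Cn^{-\alpha}$. Enlarging $C$ covers $N<N_0$.
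\end{proof}

\end{document}
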